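# THE LIMIT OF THE RANK-TWO MAX-CUT HEURISTIC UNDER UNLIMITED RESTARTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-two heuristic of Burer, Monteiro and Zhang for Max-Cut locally minimizes a function of $n$ angles, takes the best cut induced by a half circle, improves it by local search, and starts again. We determine what the heuristic can guarantee when the number of restarts is unlimited and each minimization ends at a sufficiently accurate local minimum. For nonnegative weights the worst-case ratio is exactly $32/(25+5\sqrt5)=0.8844\ldots$

The best half-circle cut of a global minimizer always attains this ratio, which improves on the known 0.878. Conversely, we construct dense unweighted graphs on which *every* approximate local minimum gives at most this ratio plus $\varepsilon$, even after a local search that may move a small constant fraction of the vertices at once. For the underlying binary quadratic program, and for Max-Cut with weights $\pm1$, the same construction rules out every positive ratio.

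**Key words.** Max-Cut, binary quadratic programs, rank-two relaxation, local minima, restarts, worst-case analysis.

**AMS subject classifications.** 90C27, 90C26, 68W25

## 1. Introduction.

The algorithm of Goemans and Williamson [7] approximates Max-Cut within a factor 0.878 by solving a semidefinite program (SDP) and rounding its solution with a random hyperplane. Burer, Monteiro and Zhang [3] confined the vectors of this program to a circle. The resulting problem is nonconvex, but it is cheap to minimize locally, and all of its hyperplane cuts can be listed. Their heuristic repeats these two steps from many starting points. It had the best mean performance among the 37 heuristics compared in [5].

Existing theory concerns mostly the worst local optimum of such low-rank problems. Mei et al. [9] bounded its value, and spurious points were constructed in [10, 13]. For positive semidefinite objectives, Wang and Xia [14] recently found the sharp ratio, $4/\pi^2$ in rank two, of the best hyperplane cut at a worst local optimum. One bad local optimum, however, does not limit a method that restarts. In the extremal examples of [14], for instance, the global optimum of the relaxation is itself an optimal binary vector.

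How good does the heuristic become if it may restart forever? The question is suggested by [3, Section 5.3], where very long runs are reported not to reach the cut values of a specialized spin glass code. For nonnegative weights, the known guarantee at a global minimizer is 0.878 [3, 12]. We know of no earlier bound on what the best of all local minima can deliver.

We show that for nonnegative weights the answer is
$$\alpha_2=\frac{32}{25+5\sqrt5}=0.884458\ldots$$
The rounding procedure of [3] attains this ratio at every global minimizer (Theorem 3.2). Our main result, Theorem 5.2, gives unweighted graphs on which no approximate local minimum yields a ratio above $\alpha_2+\varepsilon$, even with local search. The required accuracy and the permitted size of a search move depend only on $\varepsilon$. Thus no choice of starting points, perturbations or local optimizer improves the constant. Under the same assumptions, no positive ratio is possible for the quadratic objective or for weights $\pm1$ (Theorem 6.1).

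The number $\alpha_2$ is known in another role, as the worst ratio of the maximum cut to the rank-two relaxation. The five-cycle attains it [4]. The matching inequality is due to Goemans and to Avidor and Zwick [2], who mix half-circle rounding with a second rounding that first multiplies all angles by four; see [11, Section 3]. We borrow this multiplication and show that the second rounding is unnecessary at a global minimizer.

The five-cycle is not a bad instance for the heuristic, which cuts it optimally. We need graphs whose relaxation is nearly exact but whose good cuts are missed from every local minimum. For the SDP, instances with a nearly exact relaxation and poor hyperplane cuts were given in high dimension by Karloff [8], by Alon, Sudakov and Zwick [1], and by Feige and Schechtman [6]. As in [1], we use edges between vertices that receive the same vector. The new difficulty is to control all local minima of a nonconvex function, together with the local search that follows.

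Section 2 fixes the terminology, and Section 3 proves the guarantee. Section 4 analyzes a weighted cycle, from which Section 5 builds the graphs. Section 6 treats other objectives, and Section 7 comments on the scope of the results.

## 2. Max-Cut and the Rank-Two Heuristic.

Let a graph on $n$ vertices have the symmetric weight matrix $W=[w_{ik}]$ with zero diagonal. Write $e$ for the all-ones vector and $e_a$ for a coordinate vector. For $x\in\mathbb R^n$ put
$$Q(x)=\tfrac12x^TWx,\qquad \gamma(x)=\tfrac14\,(e^TWe-x^TWx).$$
A cut is a vector $x\in\{-1,1\}^n$, and its value is $\gamma(x)$. The maximum value is denoted by $\gamma^*$. Maximizing $\gamma$ over cuts is equivalent to the binary quadratic program of minimizing $Q$.

Let $u(t)=(\cos t,\sin t)^T$, and let $v^\perp$ be the rotation of $v\in\mathbb R^2$ by $\pi/2$. The rank-two relaxation assigns the vector $v_i=u(\theta_i)$ to vertex $i$ and minimizes
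$$f(\theta)=\sum_{i<k}w_{ik}\cos(\theta_i-\theta_k).$$
The relaxed cut value is $\psi(\theta)=\frac14e^TWe-\frac12f(\theta)$, and $\max\psi\ge\gamma^*$. With $F_i=\sum_kw_{ik}v_k$, we have
$$\frac{\partial f}{\partial\theta_i}=\langle F_i,v_i^\perp\rangle,\qquad \xi^T\nabla^2f\,\xi=\sum_{i,k}w_{ik}\xi_i\xi_k\langle v_i,v_k\rangle-\sum_i\xi_i^2\langle F_i,v_i\rangle.\tag{2.1}$$

A *half-circle cut* of $\theta$ has $x_i=1$ exactly when $\theta_i\in[\alpha,\alpha+\pi)$ modulo $2\pi$, for some $\alpha$. Procedure-CUT of [3] returns a half-circle cut of largest value; we allow ties to be broken arbitrarily. Algorithm-1 of [3] minimizes $f$, calls Procedure-CUT, perturbs the angles of the resulting cut, and repeats. It returns the best cut seen and may be run from many starting points. Its implementation also improves each cut by moving one or two vertices at a time.

The next two definitions cover these variants and allow inexact minimization. Their scaling is the natural one for dense graphs.

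**Definition 2.1.** A point $\theta$ is a *$\delta$-minimum* if $\|\nabla f(\theta)\|_2\le\delta n^{3/2}$ and $\nabla^2f(\theta)\succeq-\delta nI$.

**Definition 2.2.** A cut is *$\delta$-reachable* if it is the last term of a finite sequence of cuts $x^{(0)},x^{(1)},\ldots$ such that

1. $x^{(0)}$ is a best half-circle cut of some $\delta$-minimum;
2. consecutive cuts differ in at most $\delta n$ vertices;
3. every term has value at least $\gamma(x^{(0)})-\delta n^2$.

Every local minimum is a $\delta$-minimum. If $n\ge2/\delta$ and each minimization returns a $\delta$-minimum, then the output of Algorithm-1 is $\delta$-reachable, however long the algorithm runs.

## 3. Rounding a Global Minimizer.

Define
$$\zeta=\frac15\left(\frac1{\pi\sin(\pi/5)}-\frac{\alpha_2}2\right)=0.019862\ldots$$

**Lemma 3.1.** *For all $t\in[0,\pi]$,*
$$D(t)\equiv\frac t\pi-\frac{\alpha_2}2(1-\cos t)-\zeta(\cos4t-\cos t)\ge0.$$

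*Proof.* Put $B=\alpha_2/2+\zeta=0.46209\ldots$ and $B_1=B/\sqrt2=0.32674\ldots$. Note that $16\zeta<0.318<B_1$. We have
$$D'(t)=1/\pi-B\sin t+4\zeta\sin4t,\qquad D''(t)=-B\cos t+16\zeta\cos4t.$$
The values of $\alpha_2$ and $\zeta$ give $D(4\pi/5)=D'(4\pi/5)=0$. On $[3\pi/4,\pi]$ we have $D''\ge B_1-16\zeta>0$, so $D\ge0$ there.

Next let $t=3\pi/4-\tau$ with $\tau\in[0,\pi/4]$, and put $\sigma=\sin\tau$. Then
$$B\sin t=B_1(\cos\tau+\sigma),\qquad 0\le\sin4t\le4\sigma(1-2\sigma^2),\qquad\cos\tau\ge1-0.6\sigma^2.$$
Since $0.6\sigma^2-2\sigma^3\le0.008$ for $\sigma\ge0$, it follows that
$$D'(t)\le1/\pi-B_1+B_1(0.6\sigma^2-2\sigma^3)\le1/\pi-0.992B_1<0.$$
Thus $D\ge D(3\pi/4)\ge0$ on $[\pi/2,3\pi/4]$.

Finally, on $[0,\pi/2]$ we have $1-\cos t\le2t/\pi$. Hence $D(t)\ge t/\pi-B(1-\cos t)\ge(1-2B)t/\pi\ge0$. □

**Theorem 3.2.** *Suppose that the weights are nonnegative. For every $\theta$, a best half-circle cut $x$ satisfies*
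$$\gamma(x)\ge\alpha_2\,\psi(\theta)+\zeta\,\big(f(4\theta)-f(\theta)\big).\tag{3.1}$$
*In particular, $\gamma(x)\ge\alpha_2\gamma^*$ if $\theta$ is a global minimizer of $f$.*

*Proof.* Let $t_{ik}\in[0,\pi]$ be the angle between $v_i$ and $v_k$. A uniformly random half circle separates $i$ from $k$ with probability $t_{ik}/\pi$, so $\gamma(x)\ge\sum_{i<k}w_{ik}t_{ik}/\pi$. Applying Lemma 3.1 to each term gives (3.1). At a global minimizer, $f(4\theta)\ge f(\theta)$ and $\psi(\theta)\ge\gamma^*$. □

**Corollary 3.3.** *Fix a graph with nonnegative weights. Run Algorithm-1 from independent uniformly random starting points, with a minimization routine that never increases $f$. The probability of finding a cut of value at least $\alpha_2\gamma^*$ tends to one as the number of starting points grows.*

*Proof.* Choose $\Delta>0$ so that no cut value lies in $[\alpha_2\gamma^*-\Delta,\alpha_2\gamma^*)$. Each starting point satisfies $f\le\min f+\Delta$ with a fixed positive probability, and the minimization preserves this inequality. Then (3.1) gives $\gamma(x)\ge\alpha_2\gamma^*-(\alpha_2/2+\zeta)\Delta$, which forces $\gamma(x)\ge\alpha_2\gamma^*$. □

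## 4. A Weighted Cycle.

We replace each vertex of an odd cycle by a large class of vertices. In all but two adjacent classes we insert internal edges, just enough to cancel the force exerted by the neighboring classes. Dividing these classes in suitable proportions then gives a cut that attains the relaxed value. A small perturbation makes the regular polygon the only local minimum, and the polygon divides no class. This section studies the weights at the level of classes.

### 4.1. The weights.

Let $L=2\ell+1$ with $\ell\ge2$ even, and put
$$\omega=\pi/L,\qquad q=2\cos\omega>1.6,\qquad\rho=2\cos\ell\omega\in(0,1).$$
Indices $a$ run from $-\ell$ to $\ell$. We call $\pm\ell$ the *ends* and the other indices *interior*. Let $C$ be the adjacency matrix of the cycle $-\ell,\ldots,\ell,-\ell$. Let $P$ be the $L\times2$ matrix with rows
$$p_a=(-1)^au(a\omega).$$
The matrix $C+qI$ is positive semidefinite, and the columns of $P$ span its kernel. The vector $b=e_\ell+e_{-\ell}-\rho e_0$ satisfies $b^TP=0$. Hence, for small $\eta>0$,
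$$S^\circ=C+qI-\eta\,bb^T$$
is positive semidefinite with the same kernel. We also require
$$\eta<\min\{1/20,\;2-q\},\qquad q-2\eta>2\cos\frac{\pi}{L-1}.$$

Let $A$ be the symmetric matrix with the same off-diagonal entries as $S^\circ$. The nonzero ones are
$$A_{a,a+1}=1\quad(-\ell\le a<\ell),\qquad A_{\ell,-\ell}=1-\eta,\qquad A_{0,\pm\ell}=\eta\rho.$$
On the diagonal, set $A_{aa}=0$ at the ends and $A_{aa}=q_a\in(q-2\eta,q-\eta)$ at interior indices. The entries of $A$ lie in $[0,2]$, its row sums are at most 4, and
$$S^\circ=A+\operatorname{Diag}(\lambda^\circ)\quad\text{with all }\lambda^\circ_a>0.\tag{4.1}$$
The interior principal submatrix of $A$ is tridiagonal. It is positive definite, because a path on $L-2$ vertices has least eigenvalue $-2\cos(\pi/(L-1))$.

We choose the $q_a$ as in the next lemma, which will exclude degenerate saddle points.

**Lemma 4.1.** *The $q_a$ can be chosen so that the following holds. Let $J$ be an interval of at least two interior indices. Let $c\in\mathbb R^L$ have entries $\pm1$ at the ends and at the two indices adjacent to $J$. If $(Ac)_a=0$ for all $a\in J$, then $c_a\ne0$ for all $a\in J$.*

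*Proof.* Fix $J$, the prescribed signs, and $k\in J$. The equations read $A_{JJ}c_J=-r$, where $r$ does not depend on the $q_a$. The first entry of $r$ is nonzero, since it is within $2\eta\rho$ of $\pm1$. Let $k'$ be the largest index in $J$ with $k'\le k$ and $r_{k'}\ne0$, and let $T$ be the principal submatrix of $A$ on $[k',k]$.

The entry $c_k$ is a rational function of the $q_a$. If $q_a\to\infty$ for all $a\in J\setminus[k',k]$, then $c_k$ tends to $-r_{k'}(T^{-1})_{kk'}=\pm r_{k'}/\det T\ne0$. So this function is not identically zero. There are finitely many such functions, and we choose $(q_a)$ outside their zero sets. □

### 4.2. Cut values.

For $z\in[-1,1]^L$ put
$$\Gamma(z)=\tfrac14(e^TAe-z^TAz)\in[0,2L].$$
Two points of this cube will be important:
$$\bar x_a=(-1)^a,\qquad\hat z_a=(-1)^a\frac{\sin a\omega}{\sin\ell\omega}.$$
As $\eta\to0$, the matrix $A$ tends to $C+qI-q(e_\ell e_\ell^T+e_{-\ell}e_{-\ell}^T)$. Since $(C+qI)\hat z=0$, and $\bar x$ leaves exactly one edge of the cycle uncut, we obtain
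$$\Gamma(\bar x)\to L-1,\qquad\Gamma(\hat z)\to\frac{L(2+q)}4,\qquad\tfrac12e^TAe\to L+\frac{(L-2)q}2.\tag{4.2}$$

The half-circle cuts of the polygon are
$$x(\alpha)_a=(-1)^a\operatorname{sign}\cos(\alpha+a\omega),\qquad\alpha\notin\omega/2+\omega\mathbb Z.$$
For $\alpha\in\omega/2+\omega\mathbb Z$, exactly one of the cosines vanishes. Its index is an end if $\operatorname{dist}(\alpha,\pi\mathbb Z)=\omega/2$. Otherwise it is interior, and $\operatorname{dist}(\alpha,\pi\mathbb Z)\ge3\omega/2$.

**Lemma 4.2.** *Let $\alpha\notin\omega/2+\omega\mathbb Z$. If $\operatorname{dist}(\alpha,\pi\mathbb Z)<\omega/2$, then $x(\alpha)=\pm\bar x$. Otherwise*
$$\Gamma(x(\alpha))=\Gamma(\bar x)-\eta(1-\rho).$$
*Moreover, $\pm\bar x$ are strict local maximizers of $\Gamma$ on $[-1,1]^L$.*

*Proof.* In the first case $\cos(\alpha+a\omega)$ has the same sign for all $a$. In the second case it changes sign exactly once. Then $x=x(\alpha)$ has opposite signs at the ends and leaves exactly one edge of the cycle uncut. Therefore $x^TCx=\bar x^TC\bar x$ and $|b^Tx|=\rho$, whereas $b^T\bar x=2-\rho$. By (4.1),
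$$\Gamma(\bar x)-\Gamma(x)=\tfrac\eta4\big((2-\rho)^2-\rho^2\big)=\eta(1-\rho).$$

At the ends, $\bar x_a(A\bar x)_a=-\eta(1-\rho)<0$. At interior indices, $\bar x_a(A\bar x)_a\le-2+q_a+2\eta\rho<q-2+\eta<0$. So $\Gamma$ has a negative derivative at $\bar x$ in every nonzero direction pointing into the cube. The same holds at $-\bar x$, since $\Gamma$ is even. □

### 4.3. Stable states.

A *state* assigns a probability measure $\mu_a$ on the unit circle to each index $a$. For a state, put
$$m_a=\int v\,d\mu_a,\qquad h_a=\sum_{a'}A_{aa'}m_{a'},\qquad\lambda_a=|h_a|,\qquad S=A+\operatorname{Diag}(\lambda).$$
Let $T_a\subseteq\mathbb R^2$ be the span of $\{v^\perp:v\in\operatorname{supp}\mu_a\}$. The state is *stable* if

- (S1) $h_a=-\lambda_av$ for all $a$ and all $v\in\operatorname{supp}\mu_a$;
- (S2) $\sum_{a,a'}S_{aa'}\langle y_a,y_{a'}\rangle\ge0$ whenever $y_a\in T_a$ for all $a$.

These conditions will arise as limits of those in Definition 2.1.

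**Proposition 4.3.** *For every stable state there is an orthogonal $2\times2$ matrix $R$ such that each $\mu_a$ is the point mass at $Rp_a$.*

*Proof.* Let $M$ have rows $m_a$. By (S1), $SM=0$, and $\lambda_a>0$ implies that $\mu_a$ is a point mass, so that $|m_a|=1$. The interior principal submatrix of $S$ is positive definite. We also record a consequence of (S2), obtained by using only two indices and scaling $y_a$:
$$S_{aa}=0\ \text{ and }\ S_{aa'}\ne0\quad\Longrightarrow\quad T_a\perp T_{a'}.\tag{4.3}$$

It suffices to prove $S\succeq0$. Indeed, write $\bullet$ for the trace inner product. If $S\succeq0$, then
$$A\bullet MM^T=-\sum_a\lambda_a\le A\bullet PP^T=-\sum_a\lambda_a^\circ.$$
On the other hand, (4.1) gives
$$A\bullet MM^T=S^\circ\bullet MM^T-\sum_a\lambda_a^\circ|m_a|^2\ge-\sum_a\lambda_a^\circ.\tag{4.4}$$
Equality must hold, so $S^\circ M=0$ and all $|m_a|=1$. Thus each $\mu_a$ is a point mass, and $m_a=Rp_a$ for some matrix $R$. This matrix preserves length on at least three distinct lines, so it is orthogonal.

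*Case 1: $\operatorname{rank}M=2$.* The matrix $S$ has at least two zero eigenvalues. By interlacing it has at least $L-2$ positive ones. Hence $S\succeq0$. (A similar count is used in [14, Theorem 3.1].)

*Case 2: $M=0$.* Here $S=A$. By (4.3), the nonzero subspaces $T_{-\ell},T_0,T_\ell$ of the plane are pairwise orthogonal, which is impossible.

*Case 3: $\operatorname{rank}M=1$.* Write $m_a=c_ad$ with $d$ a unit vector. Then $c\ne0$, $Sc=0$ and all $|c_a|\le1$.

If $c_a\ne0$, then $d^\perp\in T_a$. Indeed, either $T_a=\mathbb R^2$, or the support of $\mu_a$ lies on one line through the origin, which must be the line spanned by $d$. So (S2) gives $S\succeq0$ once we show that $c$ has no zero entry. Below, "row $a$" means the equation $(Sc)_a=0$.

We first claim that $\lambda_\ell=0$ implies $c_\ell=0$. Suppose that $\lambda_\ell=0$ and $c_\ell\ne0$. Then $S_{\ell\ell}=0$ and $d^\perp\in T_\ell$, so (4.3) gives $c_0=c_{\ell-1}=0$. The rows strictly between $0$ and $\ell-1$, if any, now form a homogeneous positive definite system. Hence $c$ vanishes on $[0,\ell-1]$, and row $\ell-1$ gives $c_\ell=0$, a contradiction. The same claim holds at $-\ell$.

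Next we show that $\lambda_\ell>0$. Otherwise $c_\ell=0$. Then $c_{-\ell}\ne0$, since otherwise the interior rows would give $c=0$. By the claim, $\lambda_{-\ell}>0$, and so $|c_{-\ell}|=1$. Row $\ell$ gives $|c_{\ell-1}|\ge1-2\eta$. Row $\ell-1$ then gives
$$|c_{\ell-2}|\ge(q-2\eta)(1-2\eta)>1,$$
which is impossible. Likewise $\lambda_{-\ell}>0$. Thus $c$ has entries $\pm1$ at both ends.

Finally, suppose that $c_k=0$ for an interior $k$. Then $\lambda_k=0$. Let $J$ be the maximal interval of interior indices that contains $k$ and on which $\lambda$ vanishes. The entries of $c$ adjacent to $J$ are $\pm1$, so Lemma 4.1 forces $J=\{k\}$. At least one of $k\pm1$ is interior; call it $a$, and let $a'$ be its other neighbor on the cycle. Row $a$ gives $|c_{a'}|\ge q-2\eta-2\eta\rho>1$, again impossible. So $c$ has no zero entry. □

## 5. Graphs on Which Every Restart Fails.

One copy of the cycle is not enough. At an inexact minimum a class is spread over a short arc, and Procedure-CUT can gain by passing its line through an interior class. We therefore take many copies and hold them at slightly different angles by weak links. A line through an interior class of one copy will then lose more on the other copies than it gains.

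Fix $L$, $\eta$ and $A$ as in Section 4, and an integer $K$ with
$$K\eta(1-\rho)>2L.\tag{5.1}$$
Take disjoint classes $V_{j,a}$ of $s$ vertices each, for $0\le j\le K$ and $|a|\le\ell$, so that $n=(K+1)Ls$. The classes with a given $j$ form *copy $j$*. Put $\sigma_j=j/(K+1)$. For $\kappa\in(0,1)$, let $\bar W$ be the symmetric $n\times n$ matrix whose entries are

- $\frac12A_{aa'}$ on $V_{j,a}\times V_{j,a'}$;
- $\frac12\kappa(1\pm\sigma_j)$ between $V_{j,0}$ and $V_{0,\pm1}$, for $j\ge1$;
- zero elsewhere.

A *$\kappa$-graph* is a simple graph on these vertices whose adjacency matrix satisfies
$$\|W-\bar W\|_2\le\kappa^2n.\tag{5.2}$$
Connected $\kappa$-graphs exist for all large $s$. To see this, include each edge $ik$ independently with probability $\bar W_{ik}$. The expected trace of $(W-\bar W)^4$ is $O(n^3)$, so (5.2) holds with probability tending to one. Any two distinct classes joined with positive density span a connected graph with probability tending to one, so the whole graph is connected as well.

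**Proposition 5.1.** *Consider a sequence of $\kappa$-graphs with $\kappa\to0$, and a $\kappa^2$-reachable cut $x$ in each. With $U=(K+1)s^2/2$,*
$$\frac{\gamma(x)}U\to\Gamma(\bar x),\qquad\liminf\frac{\gamma^*}U\ge\Gamma(\hat z),\qquad\frac{|E|}U\to\tfrac12e^TAe.$$

*Proof.* Implied constants may depend on $L$ and $K$. If $\xi\in[-1,1]^n$ has the class averages $z=(z^0,\ldots,z^K)$, then (5.2) gives
$$\gamma(\xi)=\frac{s^2}2\big(\Phi(z)+O(\kappa)\big),\qquad\Phi(z)\equiv\sum_{j=0}^K\Gamma(z^j).\tag{5.3}$$
The limit of $|E|/U$ follows from (5.2) in the same way. Since $W$ has zero diagonal, a cut with independent entries of means $\xi_i$ has expected value $\gamma(\xi)$. Taking $\xi_i=\hat z_a$ on $V_{j,a}$ proves the bound on $\gamma^*$.

For the first limit we may pass to subsequences. Let $\theta$ be the $\kappa^2$-minimum from which $x$ is reached. Assume that the empirical distribution of the $v_i$ on each $V_{j,a}$ converges weakly, to $\mu_a^j$.

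*Step 1: each limiting copy is stable.* Fix $j$ and omit it from the notation. By (5.2),
$$\sum_i\Big|F_i-\sum_k\bar W_{ik}v_k\Big|^2\le\kappa^4n^3.$$
Hence the mean square of $2F_i/s-h_a$ over $V_{j,a}$ tends to zero. The gradient bound in Definition 2.1 therefore gives $\int\langle h_a,v^\perp\rangle^2d\mu_a=0$. The diagonal entries of the Hessian give $\langle F_i,v_i\rangle\le\kappa^2n$, and so $\int\max\{\langle h_a,v\rangle,0\}^2d\mu_a=0$. These two identities prove (S1).

Now let $y_a\in T_a$. The matrix $\int v^\perp(v^\perp)^Td\mu_a$ has range $T_a$, so there is $t_a\in\mathbb R^2$ with $\int\langle t_a,v^\perp\rangle v^\perp d\mu_a=y_a$. Put $\xi_i=\langle t_a,v_i^\perp\rangle$ on $V_{j,a}$, and $\xi_i=0$ outside copy $j$. By (2.1), (5.2), (S1) and the identity $\langle v_i,v_k\rangle=\langle v_i^\perp,v_k^\perp\rangle$,
$$\frac2{s^2}\,\xi^T\nabla^2f\,\xi\ \to\ \sum_{a,a'}A_{aa'}\langle y_a,y_{a'}\rangle+\sum_a\lambda_a\int\langle t_a,v^\perp\rangle^2d\mu_a.$$
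The limit is nonnegative by Definition 2.1. Whenever $\lambda_a>0$, the measure $\mu_a$ is a point mass and the last integral equals $|y_a|^2$. This proves (S2).

By Proposition 4.3, $\mu_a^j$ is the point mass at $m_a^j=R_jp_a$, with $R_j$ orthogonal. Choose coordinates in the plane so that $R_0=I$.

*Step 2: the angles of the copies.* Let $\xi$ be the indicator vector of copy $j\ge1$. In (2.1) the terms inside the copy cancel, leaving
$$\nabla f^T\xi=\sum w_{ik}\langle v_k,v_i^\perp\rangle,\qquad\xi^T\nabla^2f\,\xi=-\sum w_{ik}\langle v_k,v_i\rangle.$$
Both sums run over $i$ inside and $k$ outside the copy. The first is at most $\kappa^2n^2$ in absolute value, and the second expression is at least $-\kappa^2n^2$. Replacing $W$ by $\bar W$ changes each by $O(\kappa^2n^2)$. Dividing by $\kappa s^2/2$ and passing to the limit, we get
$$\langle g_j,(m_0^j)^\perp\rangle=0,\qquad\langle g_j,m_0^j\rangle\le0,$$
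where
$$g_j=(1+\sigma_j)p_1+(1-\sigma_j)p_{-1}=-2(\cos\omega,\ \sigma_j\sin\omega)^T.$$
So $m_0^j=u(\beta_j)$ with $\beta_j=\arctan(\sigma_j\tan\omega)$. Consequently, with one choice of sign for each copy,
$$m_a^j=(-1)^au(\beta_j\pm a\omega),\qquad0=\beta_0<\beta_1<\cdots<\beta_K<\omega.\tag{5.4}$$

*Step 3: the best half-circle cut.* Let $x^{(0)}$ be the cut that starts the local search. Assume that the midpoints of its defining half circles converge to $u(\phi)$, and that its class averages converge to $z$.

Consider the half circle with midpoint $u(\beta_K/2)$. Since $|\beta_j-\beta_K/2|<\omega/2$ for all $j$, it yields $\pm\bar x$ on every copy in the limit. As $x^{(0)}$ is a best half-circle cut, (5.3) gives
$$\Phi(z)\ge(K+1)\Gamma(\bar x).\tag{5.5}$$

Put $\tau_j=\pm(\beta_j-\phi)$, with the sign from (5.4). Then
$$\langle m_a^j,u(\phi)\rangle=(-1)^a\cos(\tau_j+a\omega).$$
Call a class *split* if this number is zero. For every other class, $z_a^j$ is its sign. The $\beta_j$ are distinct modulo $\omega$, so at most one $\tau_j$ lies in $\omega/2+\omega\mathbb Z$. Hence at most one class is split.

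Suppose that an interior class of copy $j$ is split. Then $\operatorname{dist}(\tau_j,\pi\mathbb Z)\ge3\omega/2$, and so $\operatorname{dist}(\tau_k,\pi\mathbb Z)>\omega/2$ for all $k\ne j$. Lemma 4.2 gives
$$\Phi(z)\le2L+K\big(\Gamma(\bar x)-\eta(1-\rho)\big).$$
By (5.1) and $\Gamma\ge0$, this contradicts (5.5).

If an end of copy $j$ is split, then $z^j$ lies on a segment from $\pm\bar x$ to a half-circle cut of smaller value. The function $\Gamma$ is affine on this segment, because $A$ has zero diagonal entries at the ends. In a copy without a split class, $z^j=x(\tau_j)$.

In either case $\Gamma(z^j)\le\Gamma(\bar x)$, with equality only if $z^j=\pm\bar x$. By (5.5), $z^j=\pm\bar x$ for every $j$.

*Step 4: the local search.* By Lemma 4.2, $z$ is a strict local maximizer of $\Phi$ on the cube. So for every sufficiently small $t>0$ there is $\Delta>0$ such that $\Phi\le\Phi(z)-\Delta$ on the part of the cube where $t\le\|z'-z\|_1\le2t$.

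The class averages of the search start within $o(1)$ of $z$. Each move changes them by at most $2\kappa^2n/s=o(1)$ in the $1$-norm. By Definition 2.2 and (5.3), they satisfy $\Phi\ge\Phi(z)-o(1)$ throughout the search. For small $\kappa$ they can therefore neither enter the shell nor jump over it.

Since $t$ is arbitrary, the class averages of $x$ converge to $z$. Now (5.3) gives $\gamma(x)/U\to\Gamma(\bar x)$. □

The proposition applies to every sequence. Hence, for any prescribed error, its three estimates hold within that error for all $\kappa$-graphs and all $\kappa^2$-reachable cuts once $\kappa$ is small enough. Otherwise there would be a sequence of counterexamples.

**Theorem 5.2.** *For every $\varepsilon>0$ there are $\delta>0$ and arbitrarily large connected unweighted graphs on which every $\delta$-reachable cut $x$ satisfies*
$$\gamma(x)\le(\alpha_2+\varepsilon)\,\gamma^*.$$

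*Proof.* Take $L=5$, so that $q=(1+\sqrt5)/2$. By (4.2), as $\eta\to0$,
$$\frac{\Gamma(\bar x)}{\Gamma(\hat z)}\to\frac{16}{5(2+q)}=\alpha_2.$$
Fix $\eta$ so that this ratio is below $\alpha_2+\varepsilon/2$, and choose $K$ by (5.1). By Proposition 5.1, the conclusion holds for all $\kappa$-graphs with $\delta=\kappa^2$ when $\kappa$ is small enough. □

Together, Corollary 3.3 and Theorem 5.2 show that $\alpha_2$ is the exact limit of Algorithm-1 with a sufficiently accurate descent routine, with or without local search.

The loss on these graphs does not come from an integrality gap. Inequality (4.4) holds for vectors of length at most one in any dimension, and $\sum_a\lambda_a^\circ\to2q$ as $\eta\to0$. With (5.2), this shows that the SDP bound is at most $U\big(L(2+q)/4+O(\eta)+O(\kappa)\big)$. By (4.2), its ratio to $\gamma^*$ can be made arbitrarily close to one.

## 6. Other Binary Quadratic Programs.

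The heuristic is also applied to the objective $Q$ itself and to spin glasses, whose weights have both signs. Longer cycles show that it has no positive guarantee in either setting.

**Theorem 6.1.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ for which the following graphs exist.*

*(a) Arbitrarily large connected unweighted graphs on which $Q^*\equiv\min_{x\in\{-1,1\}^n}Q(x)<0$ and every $\delta$-reachable cut satisfies $Q(x)\ge\varepsilon Q^*$.*

*(b) Arbitrarily large connected graphs with edge weights $\pm1$ on which $\gamma^*>0$ and every $\delta$-reachable cut satisfies $\gamma(x)\le\varepsilon\gamma^*$. In these graphs the numbers of positive and negative edges differ by at most $2n$.*

*Proof.* For an unweighted graph, $\gamma(x)-|E|/2=-Q(x)/2$. By (4.2), as $\eta\to0$,
$$\Gamma(\bar x)-\tfrac14e^TAe\to\frac{(L-2)(2-q)}4,\qquad\Gamma(\hat z)-\tfrac14e^TAe\to\frac q2.$$
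The quotient of these limits is $O(1/L)$, since $2-q\le\pi^2/L^2$. Choose $L$ large, then $\eta$ small, then $K$, and then $\kappa$ small. With $\delta=\kappa^2$, Proposition 5.1 gives $\gamma^*-|E|/2=\Omega(n^2)$ and
$$\gamma(x)-|E|/2\le\varepsilon\,(\gamma^*-|E|/2)\tag{6.1}$$
for every $\delta$-reachable cut. This proves (a).

For (b), take the same graph and pass from the trivial cut to a maximum cut one vertex at a time. For large $n$, some cut $y$ on the way satisfies
$$|E|/2\le\gamma(y)\le|E|/2+n<\gamma^*.$$
Replace $w_{ik}$ by $y_iy_kw_{ik}$. The new weights sum to $Q(y)\in[-2n,0]$.

Adding $\pi$ to $\theta_i$ whenever $y_i=-1$ carries the old function $f$ to the new one. It carries each half-circle cut $x$ to the entrywise product $x\circ y$. For every cut $x$, the new value of $x\circ y$ is $\gamma(x)-\gamma(y)$. Hence the $\delta$-reachable cuts of the two graphs correspond. Finally, (6.1) and $\gamma(y)\ge|E|/2$ give $\gamma(x)-\gamma(y)\le\varepsilon(\gamma^*-\gamma(y))$. □

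The failure in part (a) is due to half-circle rounding, as a standard argument shows. For any weights, $f(\theta)=Q(\cos\theta)+Q(\sin\theta)$, so one of these two vectors has $Q\le f(\theta)/2$. Since $Q$ is affine in each coordinate, that vector can be rounded to a cut, one coordinate at a time, without increasing $Q$. At a global minimizer this gives $Q(x)\le Q^*/2$.

## 7. Concluding Remarks.

For nonnegative weights, unlimited restarts bring the rank-two heuristic from the Goemans-Williamson constant $0.8785\ldots$ to $0.8844\ldots$, and no further. The obstruction is unlike a spurious local minimum. In our graphs the optimizer always ends near the same polygons, which are nearly optimal for the relaxation, while the good cuts lie elsewhere.

Corollary 3.3 gives no polynomial bound on the number of restarts. Theorems 5.2 and 6.1 assume that each minimization ends at a $\delta$-minimum, and the compactness argument does not give $\delta$ explicitly. Some assumption of this kind is necessary, because rounding arbitrary angles would eventually produce every cut. A stopping rule with a fixed tolerance on the relative change of $f$, as in the code of [3], need not meet it.

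Our graphs are dense, so they do not explain the lattice experiments of [3]. It would be interesting to know whether, on random $\pm1$ cubic lattices, every local minimum also misses the ground state energy by a constant fraction.

## REFERENCES

[1] N. Alon, B. Sudakov, and U. Zwick. Constructing worst case instances for semidefinite programming based approximation algorithms. *SIAM Journal on Discrete Mathematics*, 15:58–72, 2002.

[2] A. Avidor and U. Zwick. Rounding two and three dimensional solutions of the SDP relaxation of MAX CUT. In *APPROX-RANDOM 2005*, Lecture Notes in Computer Science 3624, 14–25. Springer, 2005.

[3] S. Burer, R. D. C. Monteiro, and Y. Zhang. Rank-two relaxation heuristics for Max-Cut and other binary quadratic programs. *SIAM Journal on Optimization*, 12:503–521, 2002.

[4] C. Delorme and S. Poljak. Laplacian eigenvalues and the maximum cut problem. *Mathematical Programming*, 62:557–574, 1993.

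[5] I. Dunning, S. Gupta, and J. Silberholz. What works best when? A systematic evaluation of heuristics for Max-Cut and QUBO. *INFORMS Journal on Computing*, 30:608–624, 2018.

[6] U. Feige and G. Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Structures and Algorithms*, 20:403–440, 2002.

[7] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145, 1995.

[8] H. Karloff. How good is the Goemans-Williamson MAX CUT algorithm? *SIAM Journal on Computing*, 29:336–350, 1999.

[9] S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. In *Proceedings of COLT*, PMLR 65:1476–1515, 2017.

[10] L. O'Carroll, V. Srinivas, and A. Vijayaraghavan. The Burer-Monteiro SDP method can fail even above the Barvinok-Pataki bound. *Advances in Neural Information Processing Systems*, 35:31254–31264, 2022.

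[11] F. M. de Oliveira Filho and F. Vallentin. On the integrality gap of the maximum-cut semidefinite programming relaxation in fixed dimension. *Discrete Analysis*, 2020:10, 2020.

[12] S. Steinerberger. Max-Cut via Kuramoto-type oscillators. arXiv:2102.04931, 2021.

[13] I. Waldspurger and A. Waters. Rank optimality for the Burer-Monteiro factorization. *SIAM Journal on Optimization*, 30:2577–2602, 2020.

[14] H. Wang and Y. Xia. Sharp curvature guarantees and a cost-rank threshold for positive semidefinite optimization over products of spheres. arXiv:2612.34824, 2026.
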